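# A Converse to the Integral-type Constraint Qualification for Nondegeneracy of the Maximum Principle with State Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When the initial state of an optimal control problem is fixed on the boundary of the state constraint, the maximum principle may hold with degenerate multipliers only. Lopes, Fontes and de Pinho excluded this, for convex velocity sets, by an inward pointing condition of integral type. We ask how far that condition is from being necessary.

It suffices, without convexity, to impose it on one set of times having positive measure in every neighbourhood of the initial time. Our main result is a converse, for systems that are Lipschitz in the state and have bounded velocity increments near the initial time. Whenever the weakened condition fails, one can append three scalar integrators to the system, and choose a cost and a state constraint with the same normals at the initial point, so that the given process is a local minimizer with degenerate multipliers only. For such systems with data self-similar in time, the weakened and the original conditions coincide. They hold exactly when the similarity ratio is smaller than an expansion factor of von Neumann type.

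*Keywords:* optimal control; maximum principle; state constraints; degeneracy; weakest constraint qualification.
*MSC:* 49K15

## 1. INTRODUCTION

Measures entered the maximum principle with the work of Dubovitskii and Milyutin [1] on state constraints, which Vinter and Pappas [2] carried over to nonsmooth data. These necessary conditions have a known defect. If the initial state is fixed on the boundary of the constraint, a Dirac measure at the initial time satisfies them along every admissible process. In an example due to Dubovitskii (see [3]), the minimizer has no other multipliers.

Many constraint qualifications have been devised against this degeneracy; they are surveyed in [4, 5]. One family asks for a velocity that points inward, and relies on some regularity of the data in time [3, 6, 7]. Another, suited to measurable time dependence, asks for a velocity that points inward relative to the optimal one [8, 9, 10, 11]. Lopes, Fontes and de Pinho [12] replaced the pointwise inequality of [9] by an inequality for integrals over $[0,t]$, assuming convex velocity sets.

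These are sufficient conditions. We ask how much of the integral condition can be given up before degenerate problems appear. For systems with bounded velocity increments near the initial time, the answer is that one may discard any set of times, provided that what remains has positive measure in every $[0,t]$, and that one may give up nothing else. More precisely, the resulting condition $\mathbf{CQ_E}$ is the weakest one, among those expressed by the scalar products of initial normals with velocity increments, that guarantees nondegeneracy under the hypotheses of Section 2. This is an analogue of the theorem of Gould and Tolle [13] in nonlinear programming. Like theirs, it concerns a class of problems: an individual problem may violate $\mathbf{CQ_E}$ and still be nondegenerate.

The condition can be computed in several cases. For a smooth constraint it reduces to a pointwise inequality on a set of positive measure in every $[0,t]$. At a corner it can depend on how fast the data oscillate, and for self-similar data we find the critical speed.

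Several ideas are borrowed. The use of auxiliary problems that change only near the initial time comes from [9, 12]. Fontes and Frankowska [10] restrict a pointwise condition to a subset of times. An inequality of the same form as ours is derived in [11, Remark 3.1], for *every* set of times, from a pointwise condition. Our converse incorporates the mechanism of Dubovitskii's example. Infinitely many switches near a corner were used in [14] to disprove linear distance estimates, and our expansion factor is modelled on [15]. We know of no earlier converse of the present kind. A criterion for an informative maximum principle is the subject of [16], whose text we have not been able to consult.

Section 2 recalls the maximum principle and the earlier conditions. Section 3 introduces $\mathbf{CQ_E}$, with an example and the smooth version of the results. The general theorems are stated in Section 4 and proved in Section 5. The lemmas are proved in the appendix.

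## 2. THE MAXIMUM PRINCIPLE AND ITS DEGENERATE MULTIPLIERS

We study the problem

$$
(P)\quad\begin{cases}
\text{Minimize} & g(x(1))\\
\text{subject to} & \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in\Omega(t)\quad\text{a.e. }t\in[0,1],\\
& x(0)=x_0,\quad x(1)\in C,\\
& h(t,x(t))\le 0\quad\text{for all }t\in[0,1],
\end{cases}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $h$ scalar. A *control* is a measurable selection of $\Omega$. A *process* $(x,u)$ consists of a control and a corresponding absolutely continuous solution starting at $x_0$. It is *admissible* if it satisfies the other constraints. Local minimizers are understood with respect to the uniform distance between trajectories. We write $\mathbb B$ for the closed unit ball and $|A|$ for Lebesgue measure.

Fix a reference process $(\bar x,\bar u)$ and define the *velocity increments*

$$\Delta(t,u):=f(t,x_0,u)-f(t,x_0,\bar u(t)).$$

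The following hypotheses involve constants $\delta',\epsilon'\in(0,1)$. The first six are those of [12].

**H1** For each $x$, $f(\cdot,x,\cdot)$ is $\mathcal L\times\mathcal B^m$ measurable.

**H2** For a.e. $t$ and all $u\in\Omega(t)$, $f(t,\cdot,u)$ is $k(t,u)$-Lipschitz on $\bar x(t)+\delta'\mathbb B$, where $k$ is $\mathcal L\times\mathcal B^m$ measurable and $k(\cdot,\bar u(\cdot))$ is integrable. For a.e. $t\le\epsilon'$ and all $u\in\Omega(t)$, it is $K_f$-Lipschitz on $x_0+\delta'\mathbb B$.

**H3** $g$ is Lipschitz near $\bar x(1)$.

**H4** $\Omega$ has an $\mathcal L\times\mathcal B^m$ measurable graph.

**H5** $C$ is closed.

**H6** $h$ is upper semicontinuous in $t$ and $K_h$-Lipschitz in $x$.

**HB** There is $K>0$ with $\|\Delta(t,u)\|\le K$ for a.e. $t\le\epsilon'$ and all $u\in\Omega(t)$.

We denote by $N_C$ and $\partial$ the limiting normal cone and subdifferential [17], and put

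$$\partial_x^>h(t,x):=\operatorname{co}\{\lim h_x(t_i,x_i):\ (t_i,x_i)\to(t,x),\ 0<h(t_i,x_i)\to h(t,x)\}.$$

A *multiplier set* consists of an absolutely continuous $p$, a finite nonnegative Borel measure $\mu$, a number $\lambda\ge0$ and a Borel function $\gamma$, with $(p,\mu,\lambda)\neq0$, such that

$$-\dot p(t)\in\operatorname{co}\partial_x\big(q(t)\cdot f(t,\bar x(t),\bar u(t))\big)\quad\text{a.e.},\tag{1}$$

$$-q(1)\in N_C(\bar x(1))+\lambda\,\partial g(\bar x(1)),\tag{2}$$

$$\gamma(t)\in\partial_x^>h(t,\bar x(t))\quad\mu\text{-a.e.},\qquad \operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\},\tag{3}$$

$$q(t)\cdot\big[f(t,\bar x(t),u)-f(t,\bar x(t),\bar u(t))\big]\le0\quad\text{for a.e. $t$ and all }u\in\Omega(t).\tag{4}$$

Here $q(t)=p(t)+\int_{[0,t)}\gamma\,d\mu$ for $t<1$, and $q(1)=p(1)+\int_{[0,1]}\gamma\,d\mu$.

The maximum principle [17, Thm. 9.3.1] states that, under H1–H6, every local minimizer has a multiplier set. If the problem is posed on $[\alpha,1]$ with initial constraint $x(\alpha)\in\Gamma$, where $\Gamma$ is closed, it gives in addition $p(\alpha)\in N_\Gamma(\bar x(\alpha))$.

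A multiplier set is *nondegenerate* if

$$\mu\{(0,1]\}+\|q\|_{L^\infty}+\lambda>0.\tag{5}$$

Otherwise it has the form

$$\lambda=0,\qquad\mu=c\,\delta_{\{0\}},\qquad p\equiv-c\,\zeta,\qquad c>0,\quad\zeta\in Z:=\partial_x^>h(0,x_0).\tag{6}$$

This requires $h(0,x_0)=0$ and $Z\ne\emptyset$, which we assume from now on. The set $Z$ of *initial normals* is compact and convex. We put

$$\sigma(y):=\max_{\zeta\in Z}\zeta\cdot y,\qquad K_Z:=\max_{\zeta\in Z}\|\zeta\|.$$

The qualifications of [9] and [12] ask for $\delta,\epsilon>0$ and a control $\hat u$, with $\Delta(\cdot,\hat u(\cdot))$ bounded near $0$, such that, respectively,

**CQ1:** $\ \sigma\big(\Delta(t,\hat u(t))\big)\le-\delta$ for a.e. $t\in[0,\epsilon]$;

$\mathbf{CQ_I}$**:** $\ \sigma\big(\int_0^t\Delta(\tau,\hat u(\tau))\,d\tau\big)\le-\delta t$ for all $t\in[0,\epsilon]$.

The original formulations use the normals at all points near $(0,x_0)$ and bound the two velocities separately. They imply the forms given here.

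## 3. THE INTEGRAL CONDITION ON A SET OF TIMES

The condition we shall characterize is the following.

$\mathbf{CQ_E}$**:** There are $K,\delta,\epsilon>0$, a control $\hat u$, and a measurable set $E$ with $|E\cap[0,t]|>0$ for every $t>0$, such that $\|\Delta(t,\hat u(t))\|\le K$ a.e. on $E\cap[0,\epsilon]$ and

$$\sigma\Big(\int_{E\cap[0,t]}\Delta(\tau,\hat u(\tau))\,d\tau\Big)\le-\delta\,|E\cap[0,t]|\qquad\text{for all }t\in[0,\epsilon].$$

The choice $E=[0,1]$ gives $\mathbf{CQ_I}$. In general $E$ may have density zero at $0$. The condition involves only the control system, the reference process and $Z$, so it makes sense for any nonempty compact convex set $Z$.

**Example 3.1.** Let $1=t_0>t_1>\cdots\to0$, $I_k=(t_{k+1},t_k]$ and $\ell_k=|I_k|$, and suppose that $\ell_k^{-1/k}\to R\in[1,\infty)$. Set $b(t)=(-2,1)$ on $I_k$ for $k$ even, and $b(t)=(1,-2)$ for $k$ odd. Consider

$$\text{Minimize }x_1(1)+x_2(1)\quad\text{subject to}\quad\dot x=u\,b(t),\ \ u\in[0,1],\ \ x(0)=0,\ \ \max\{x_1,x_2\}\le0,$$

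with reference process $(0,0)$. Here $\sigma(y)=\max\{y_1,y_2\}$. Since $\sigma(ub(t))\ge0$, the inequality in CQ1 holds at no instant.

For a control $u$ put $a_k=\int_{I_k}u$ and $A_k=a_k+a_{k+2}+\cdots$. The coordinates of $x(t_k)$ are, in some order,

$$A_k-2A_{k+1}\qquad\text{and}\qquad A_{k+1}-2A_k.\tag{7}$$

*(i) $\mathbf{CQ_E}$ holds if and only if $R<2$.* If $R<\vartheta<2$, take $\hat u=1$ and let $E\cap I_k$ have measure $c\vartheta^{-k}$, with $c>0$ small. By (7), the required inequality holds at each $t_k$ with $\delta=(2-\vartheta)/(1+\vartheta)$. It holds in between by convexity of $\sigma$.

Conversely, under $\mathbf{CQ_E}$, apply (7) to $u=\mathbf 1_E\hat u$. For large $k$ we get $A_{k+1}>0$ and $2A_{k+1}-A_k\ge\delta A_k$. Hence $t_k\ge A_k\ge c\,((1+\delta)/2)^k$ with $c>0$, which is impossible if $R\ge2$.

*(ii) If $R>2$, the reference process is optimal and all its multiplier sets are degenerate.* Admissibility gives $A_k\le2^jA_{k+j}\le2^jt_{k+j}\to0$ as $j\to\infty$, so no other process is admissible.

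For a multiplier set, $\psi(t):=-q(t)=\lambda(1,1)+\int_{[t,1]}\gamma\,d\mu$ has nonnegative, nonincreasing components. By (4), $\psi_2\ge2\psi_1$ a.e. on even intervals and $\psi_1\ge2\psi_2$ a.e. on odd ones. So $\max\{\psi_1,\psi_2\}$ at least doubles from $I_k$ to $I_{k+1}$. Being bounded, it vanishes a.e. Since $\psi_1(t)+\psi_2(t)=2\lambda+\mu\{[t,1]\}$, (5) fails.

*(iii) $\mathbf{CQ_E}$ is strictly weaker than $\mathbf{CQ_I}$.* One coordinate of $x$ cannot decrease on $I_k$, so $\mathbf{CQ_I}$ forces $\delta t_k\le2t_{k+1}$ for large $k$. Take $\ell_k$ proportional to $(2/3)^ke^{-s_k}$, where $s_k$ is the largest power of $2$ not exceeding $\sqrt{k+1}$. Then $R=3/2$, but $t_k/t_{k+1}$ is unbounded.

*(iv) The inequality of $\mathbf{CQ_I}$ along a sequence of times is not sufficient.* Let $t_k=R^{-k}$ with $R>2$, and choose $a_{2j}=a_{2j+1}=\ell_{2j+1}$. Then $\sigma(x(t_{2j}))=-t_{2j}/(R+1)$ for every $j$, although (ii) applies.

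To state a converse we need a class of problems that share the data entering $\mathbf{CQ_E}$.

**Definition 3.2.** An *extension with normals $Z$* is a problem of the form $(P)$, with state $(x,z)$, control $(u,u')$, initial state $(x_0,z_0)$ and data $\tilde f,\tilde\Omega,\tilde g,\tilde C,\tilde h$, together with an admissible reference process projecting onto $(\bar x,\bar u)$, such that:

- H1–H6 and HB hold;
- the $x$-component of $\tilde f$ is $f(t,x,u)$, and $\tilde\Omega(t)$ projects onto $\Omega(t)$;
- $\tilde h(0,x_0,z_0)=0$ and $\partial^>_{(x,z)}\tilde h(0,x_0,z_0)=Z\times\{0\}$.

The extra variables may be absent. An extension has the same scalar products $\zeta\cdot\Delta(t,u)$ as the original system.

For smooth constraints our results take the following form.

**Theorem 3.3.** *Assume H1–H6 and HB, with $h$ and $h_x$ continuous and $\zeta:=h_x(0,x_0)\ne0$. Let $m(t):=\sup_{u\in\Omega(t)}\big(-\zeta\cdot\Delta(t,u)\big)\ge0$.*

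*(a) If $\operatorname{ess\,lim\,sup}_{t\downarrow0}m(t)>0$ and $(\bar x,\bar u)$ is a local minimizer, then it has a nondegenerate multiplier set.*

*(b) If $\operatorname{ess\,lim\,sup}_{t\downarrow0}m(t)=0$, there is an extension with normals $\{\zeta\}$, with $\tilde h$ affine in the state, whose reference process is a local minimizer with degenerate multiplier sets only.*

This follows from Theorems 4.1 and 4.2 below, because here $Z=\{\zeta\}$ and the condition on $m$ in (a) is equivalent to $\mathbf{CQ_E}$. Indeed, $\mathbf{CQ_E}$ forces $m\ge\delta$ on a subset of positive measure of every $[0,t]$. Conversely, take $E=\{t\le\epsilon':m(t)>\delta\}$ with $\delta$ small, and obtain $\hat u$ by measurable selection.

## 4. THE NONSMOOTH RESULTS

We begin with sufficiency, which needs neither convexity nor HB.

**Theorem 4.1.** *Let $(\bar x,\bar u)$ be a local minimizer for $(P)$. If H1–H6 and $\mathbf{CQ_E}$ hold, then it has a nondegenerate multiplier set.*

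Our main result is the converse.

**Theorem 4.2.** *Let $(\bar x,\bar u)$ be a process of a control system satisfying H1, H2, H4 and HB, and let $Z\subset\mathbb R^n$ be nonempty, compact and convex. If $\mathbf{CQ_E}$ fails, there is an extension with normals $Z$ whose reference process is a local minimizer and has only degenerate multiplier sets.*

*The extension adds three scalar integrators and two scalar controls. It has a free endpoint and a linear cost. Its constraint function is continuous, convex in the state, and affine in the state if $Z$ is a singleton.*

**Corollary 4.3.** *Under H1, H2, H4 and HB, $\mathbf{CQ_E}$ holds if and only if, in every extension with normals $Z$ whose reference process is a local minimizer, that process has a nondegenerate multiplier set.*

For the "only if" part, lift $\hat u$ to a control of the extension by measurable selection and apply Theorem 4.1.

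Consequently, any condition on the scalar products $\zeta\cdot\Delta(t,u)$ that guarantees nondegeneracy under H1–H6 and HB must imply $\mathbf{CQ_E}$. No comparison is made with conditions that use further information, such as time regularity or the values $h(t,\bar x(t))$. Some enlargement of the system is unavoidable in Theorem 4.2: if each $\Omega(t)$ is a singleton, $\mathbf{CQ_E}$ fails, yet (1)–(4) can always be satisfied with $\lambda=1$ and $\mu=0$.

We now turn to self-similar data, such as the dyadic sawtooth that serves as the example in [12]. Let $V(t)$ be the closure of $\Delta(t,\Omega(t))$. Let $F$ be a bounded measurable multifunction on $[0,1]$ with compact values containing $0$. The data are *self-similar with pattern $F$ and ratio $r>1$* if

$$V(r^{s-k})=F(s)\qquad\text{for a.e. }s\in(0,1]\text{ and all large integers }k.$$

The *expansion factor* $\Lambda(F,Z)\in[1,\infty]$ is the supremum of the numbers $a\ge1$ for which some absolutely continuous arc $\xi$ satisfies

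$$\dot\xi(s)\in\operatorname{co}F(s)\ \text{ a.e.},\qquad\sigma(\xi(s))<0\ \text{ on }[0,1],\qquad\sigma\big(\xi(1)-a\xi(0)\big)\le0.\tag{8}$$

If there is no such arc we set $\Lambda=1$. Thus $\Lambda$ measures how much an inward displacement can be amplified during one period without meeting the boundary.

**Theorem 4.4.** *Assume H1, H4 and HB, and let the data be self-similar with pattern $F$ and ratio $r$. Then*

$$\mathbf{CQ_E}\iff\mathbf{CQ_I}\iff r<\Lambda(F,Z).$$

*Moreover, $\Lambda(F,Z)>1$ if and only if $F$ has a measurable selection $v$ with $\sigma(\int_0^1v)<0$.*

For self-similar data, therefore, $\mathbf{CQ_I}$ itself is the weakest qualification in the sense of Corollary 4.3. An inward mean over one period is enough exactly when the periods shrink slowly enough. Example 3.1 with $t_k=R^{-k}$ has $r=R^2$ and $\Lambda=4$.

## 5. PROOFS OF THE MAIN RESULTS

We use the following standard facts.

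- An $\mathcal L\times\mathcal B^m$ measurable set has a Lebesgue measurable projection on the time axis, and a measurable selection over that projection [18, Ch. III].
- The range of a nonatomic $\mathbb R^N$-valued measure is convex (Lyapunov's theorem).
- A bounded measurable multifunction with compact values and its convex hull have the same set of integrals of selections (Aumann's theorem [19]).

### 5.1. Proof of Theorem 4.1

We construct a curve of points reachable at time $\alpha$ under the state constraint, all of whose chords point inward, and use it as an initial set. With the data of $\mathbf{CQ_E}$, put

$$\Theta(t):=|E\cap[0,t]|,\qquad D:=\{d:\ \sigma(d)\le-\delta/2,\ \|d\|\le3K\}.$$

**Lemma 5.1.** *For all small $\alpha>0$ there are processes $(x^\eta,u^\eta)$ on $[0,\alpha]$, $\eta\in[0,1]$, with $x^0=\bar x$ and*

$$x^{\eta'}(t)-x^\eta(t)\in(\eta'-\eta)\,\Theta(t)\,D\qquad(0\le t\le\alpha,\ \ 0\le\eta<\eta'\le1).$$

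**Lemma 5.2.** *For all small $\alpha$, $h(t,x^\eta(t))\le0$ for all $t\in[0,\alpha]$ and $\eta\in[0,1]$.*

**Lemma 5.3.** *The set $\Gamma_\alpha:=\{x^\eta(\alpha):\eta\in[0,1]\}$ is compact, and $\min_{d\in D}\pi\cdot d\le0$ for every $\pi\in N_{\Gamma_\alpha}(\bar x(\alpha))$.*

Let $\alpha_i\downarrow0$, and let $(P_i)$ be problem $(P)$ posed on $[\alpha_i,1]$ with $x(\alpha_i)\in\Gamma_{\alpha_i}$. An admissible process for $(P_i)$ can be preceded by one of the $(x^\eta,u^\eta)$, which stays within $3K\alpha_i$ of $\bar x$. By Lemma 5.2 the result is admissible for $(P)$. So $(\bar x,\bar u)$ is a local minimizer for $(P_i)$ when $i$ is large.

Let $(p_i,\mu_i,\lambda_i,\gamma_i)$ be given by the maximum principle for $(P_i)$. On $[0,\alpha_i)$ extend $p_i$ as a constant and $\mu_i$ as zero, and normalize so that

$$\|p_i\|_{L^\infty}+\mu_i\{[0,1]\}+\lambda_i=1.\tag{9}$$

By Lemma 5.3,

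$$\min_{d\in D}p_i(0)\cdot d\le0.\tag{10}$$

We have $\|q_i\|\le1+K_h$ and $\|\dot p_i\|\le(1+K_h)k(\cdot,\bar u)$. Along a subsequence, therefore, $\lambda_i\to\lambda$, $\mu_i\to\mu$ weakly\*, $p_i\to p$ uniformly, and $\dot p_i\to\dot p$ weakly in $L^1$.

The set $\{t:h(t,\bar x(t))=0\}$ is closed, and on it $t\mapsto\partial_x^>h(t,\bar x(t))$ has convex values and compact graph. For such a multifunction, [17, Prop. 9.2.1] gives a further subsequence and a Borel function $\gamma$ satisfying (3) with $\gamma_i\mu_i\to\gamma\mu$ weakly\*. Hence $q_i(t)\to q(t)$ at $t=1$ and at every $t$ that is not an atom of $\mu$. This yields (2) and (4). The right side of (1) is convex and depends on $q(t)$ with Lipschitz constant $k(t,\bar u(t))$ in the Hausdorff distance, so Mazur's lemma yields (1).

Finally, (9) and (10) pass to the limit. If the limit had the form (6), then $p(0)\cdot d=-c\,\zeta\cdot d\ge c\delta/2$ for all $d\in D$, contradicting (10). ∎

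### 5.2. Proof of Theorem 4.2

Reduce $\epsilon'$ so that $\|\bar x(t)-x_0\|\le\delta'/2$ on $[0,\epsilon']$, and redefine $V(t)=\{0\}$ for $t>\epsilon'$. Then $V$ is measurable and, for a.e. $t$, $V(t)$ is a compact subset of $K\mathbb B$ containing $0$.

A *variation* is an absolutely continuous pair $(y,\Theta)$ on $[0,1]$, vanishing at $0$, with

$$(\dot y,\dot\Theta)\in\operatorname{co}\big(\{(0,0)\}\cup(V(t)\times\{1\})\big)\quad\text{a.e.}$$

Variations satisfy $\|y(t)\|\le K\Theta(t)\le Kt$. They form a convex set, compact in the uniform norm. A variation stopped at some time and kept constant afterwards is again a variation.

**Lemma 5.4.** *$\mathbf{CQ_E}$ holds if and only if, for some $\delta,\epsilon>0$, some variation satisfies $\Theta>0$ and $\sigma(y)\le-\delta\Theta$ on $(0,\epsilon]$. If such a variation has $\Theta(t)=t$ on $[0,\epsilon]$, then $\mathbf{CQ_I}$ holds.*

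The next lemma uses the failure of $\mathbf{CQ_E}$ to exclude all nonzero variations, by means of a margin that vanishes at $t=0$.

**Lemma 5.5.** *Suppose that $\mathbf{CQ_E}$ fails. There are times $0<\epsilon_{j+1}\le\epsilon_j/2$, with $\epsilon_1\le\epsilon'$, and a continuous function $\beta$, with $\beta(0)=0$ and $\beta>0$ on $(0,1]$, such that for every $j$, every variation satisfying $\sigma(y)+\beta\Theta\le0$ on $[0,\epsilon_j]$ has $\Theta(\epsilon_j)=0$.*

We also need to compare the system with the one frozen at $x_0$.

**Lemma 5.6.** *There is a continuous $\omega\ge0$ with $\omega(0)=0$ such that the following hold for each $T\le\epsilon'$.*

*(a) Let $(x,u)$ be a process with $\|x-\bar x\|_{L^\infty}\le\delta'/2$. Let $\theta$ be measurable and $\{0,1\}$-valued, with $u=\bar u$ wherever $\theta=0$. Put $y(t)=\int_0^t\theta\,\Delta(\tau,u)\,d\tau$ and $\Theta(t)=\int_0^t\theta\,d\tau$. Then*

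$$\sigma(y(t))\le\sigma(x(t)-\bar x(t))+\omega(t)\Theta(t)\quad\text{on }[0,T].$$

*(b) Let $\mu$ be a finite nonnegative measure on $(0,T]$, let $\gamma$ be Borel and $Z$-valued, and put $\psi(t)=\int_{[t,T]}\gamma\,d\mu$. Suppose that $q_x$ is bounded and measurable, with $\|q_x(t)+\psi(t)\|\le K_f\int_t^T\|q_x\|$ on $(0,T]$. Then $\|q_x(t)\|\le K_Ze^{K_f}\mu\{[t,T]\}$ and, for a.e. $t\le T$ and all $u\in\Omega(t)$,*

$$-q_x(t)\cdot\big[f(t,\bar x(t),u)-f(t,\bar x(t),\bar u(t))\big]\le\psi(t)\cdot\Delta(t,u)+\int_{[t,T]}\omega\,d\mu .$$

**The extension.** Take $T\le\epsilon'$, bounded measurable functions $c_1,c_2$, and continuous functions $b_1,b_2$ vanishing at $0$, with $b_1>0$ on $(0,1]$. They will be specified below. Consider

$$
(Q)\quad\begin{cases}
\text{Minimize} & z_3(1)\\
\text{subject to} & \dot x=f(t,x,u),\quad\dot z_1=\theta,\quad\dot z_2=w,\quad\dot z_3=c_1(t)\theta+c_2(t)w,\\
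& (u,\theta)\in\{(\bar u(t),0)\}\cup(\Omega(t)\times\{1\}),\quad |w|\le1,\\
& x(0)=x_0,\quad z(0)=0,\\
& \tilde h(t,x,z):=\sigma(x-\bar x(t))+b_1(t)z_1-b_2(t)z_2-\max\{t-T,0\}\le0 .
\end{cases}
$$

The reference process has $x=\bar x$, $u=\bar u$, and $z,\theta,w$ equal to zero. Its cost is $0$, and the constraint is active along it exactly on $[0,T]$. Hypotheses H1–H6 and HB hold.

Along the reference trajectory, $\partial^>\tilde h\subset Z\times\{(b_1(t),-b_2(t),0)\}$, with equality at $t=0$. To see the equality, let $\sigma$ be differentiable at $\xi$, and take $t_i=1/i$, $z^i=(1/i,0,0)$ and $x_i=\bar x(t_i)+s_i\xi$. For sufficiently small $s_i>0$, the function $\tilde h$ is positive at these points, and its gradients there tend to $(\nabla\sigma(\xi),0)$. The closed convex hull of the gradients of $\sigma$ is $Z$. Hence $(Q)$ is an extension with normals $Z$, of the form described in the theorem.

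Consider any multiplier set for $(Q)$. Write $q=(q_x,q_1,q_2,q_3)$, and let $\gamma\in Z$ denote the $x$-component of the normal in (3). The measure $\mu$ is supported in $[0,T]$. By (1) and (2), for $t\in(0,1]$,

$$q_1(t)=-\int_{[t,1]}b_1\,d\mu,\qquad q_2(t)=\int_{[t,1]}b_2\,d\mu,\qquad q_3(t)=-\lambda .$$

By Gronwall's inequality, $q_x=0$ on $(T,1]$. Then (1) shows that $q_x$ satisfies the hypothesis of Lemma 5.6(b). In particular, the multiplier set is degenerate as soon as $\lambda=0$ and $\mu\{(0,T]\}=0$.

Condition (4), with $\theta=0$ and $w=\pm1$, gives

$$\int_{[t,1]}b_2\,d\mu=\lambda c_2(t)\quad\text{a.e.}\tag{11}$$

With $\theta=1$ and $w=0$, it gives through Lemma 5.6(b)

$$\int_{[t,T]}\big[\gamma(s)\cdot v+b_1(s)+\omega(s)\big]\,\mu(ds)\ge-\lambda c_1(t)\quad\text{for a.e. }t\le T\text{ and all }v\in V(t).\tag{12}$$

Call a *barrier on $(0,T]$* a probability measure $\mu$ on $(0,T]$, together with a $Z$-valued Borel function $\gamma$, such that

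$$\int_{[t,T]}\big[\gamma(s)\cdot v+\beta(s)+2\omega(s)\big]\,\mu(ds)\ge0\quad\text{for a.e. }t\le T\text{ and all }v\in V(t).\tag{13}$$

We distinguish two cases. In both, $(y,\Theta)$ is the pair associated by Lemma 5.6(a) with an admissible process for $(Q)$ satisfying $\|x-\bar x\|_{L^\infty}\le\delta'/2$. Stopped at $T$, it is a variation, and $\Theta=z_1$ on $[0,T]$.

**Case 1: for some $j$ there is no barrier on $(0,\epsilon_j]$.** Take

$$T=\epsilon_j,\qquad b_1=\beta+\omega,\qquad c_1=-\mathbf 1_{[0,T]},\qquad b_2=c_2=0 .$$

The state constraint and Lemma 5.6(a) give $\sigma(y)+\beta\Theta\le0$ on $[0,T]$. By Lemma 5.5 the cost $-\Theta(T)$ is zero. So the reference process is a local minimizer.

For any multiplier set, the right side of (12) is $\lambda\ge0$. If $\mu\{(0,T]\}>0$, the normalized restriction of $\mu$ to $(0,T]$ would be a barrier. Hence $\mu\{(0,T]\}=0$, and then (12) gives $\lambda=0$.

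**Case 2: for every $j$ there is a barrier $(\mu_j,\gamma_j)$ on $(0,\epsilon_j]$.** Let $\nu=\sum_j\mu_j$. This measure is infinite, but $\int s\,\nu(ds)\le\sum_j\epsilon_j<\infty$. Take

$$T=\epsilon_1,\qquad b_1=\beta+3\omega,\qquad b_2(t)=t,\qquad c_1=0,\qquad c_2(t)=\int_{[t,1]}s\,\nu(ds).$$

The state constraint and Lemma 5.6(a) now give $s\,z_2(s)\ge\gamma_j(s)\cdot y(s)+(\beta(s)+2\omega(s))\Theta(s)$ on $(0,\epsilon_j]$. By Fubini's theorem and (13),

$$\int s\,z_2(s)\,\mu_j(ds)\ge\int_0^{\epsilon_j}\theta(t)\int_{[t,\epsilon_j]}\big[\gamma_j(s)\cdot\Delta(t,u(t))+\beta(s)+2\omega(s)\big]\,\mu_j(ds)\,dt\ge0 .$$

Summing over $j$ and using Fubini's theorem again,

$$z_3(1)=\int_0^1c_2(t)w(t)\,dt=\int s\,z_2(s)\,\nu(ds)\ge0 .$$

So the reference process is a local minimizer.

For any multiplier set, (11) reads $\int_{[t,1]}s\,\mu(ds)=\lambda\int_{[t,1]}s\,\nu(ds)$ a.e. By left continuity this holds for all $t\in(0,1]$, so $\mu=\lambda\nu$ on $(0,1]$. Since $\mu$ is finite and $\nu$ is not, $\lambda=0$ and $\mu\{(0,1]\}=0$.

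In both cases every multiplier set is degenerate. ∎

### 5.3. Proof of Theorem 4.4

The conditions in Lemma 5.4 depend only on $V$ near $0$, and its proof does not use H2. We may therefore suppose that $V(r^{s-k})=F(s)$ for all $k\ge1$. Clearly $\mathbf{CQ_I}$ implies $\mathbf{CQ_E}$.

*Suppose that $r<\Lambda$.* Take $\xi$ satisfying (8) with some $a>r$. Then

$$\sigma(\xi(1)-r\xi(0))\le\sigma(\xi(1)-a\xi(0))+(a-r)\sigma(\xi(0))<0 .$$

On $[1/r,1]$ put $X(t)=r^{-1}(\ln r)\,\xi(1+\log_rt)$. Since $0\in V(t)$, we have $\dot X\in\operatorname{co}V(t)$ a.e. Extend $v=\dot X$ to $(0,1]$ by $v(t/r)=v(t)$, and let $y(t)=\int_0^tv$. Then $(y(t),t)$ is a variation and $y(t/r)=y(t)/r$.

On $[1/r,1]$, the difference $y-X$ is constant. Since $y(1)=ry(1/r)$, this constant is $[X(1)-rX(1/r)]/(r-1)$, at which $\sigma$ is negative. Hence $\sigma(y)\le-\delta$ on $[1/r,1]$ for some $\delta>0$. By scaling, $\sigma(y(t))\le-\delta t$ for all $t$, and Lemma 5.4 gives $\mathbf{CQ_I}$.

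*Suppose that $\mathbf{CQ_E}$ holds.* Stopping the variation of Lemma 5.4 at $\epsilon$, we may assume that $\Theta>0$ and $\sigma(y)\le-\delta\Theta$ on $(0,1]$. Put

$$e_k=r^k\Theta(r^{-k})\in(0,1],\qquad S_N=e_1+\dots+e_N .$$

Either $S_N\to\infty$ or $e_N\to0$, and in both cases $e_N/S_N\to0$. On $[1/r,1]$ define

$$Y(t)=\sum_{k=0}^{N-1}r^k\,y(t/r^k),\qquad X(t)=Y(t)+\frac{Y(1)-rY(1/r)}{r-1}.$$

Then $\dot X\in N\operatorname{co}V(t)$ a.e., $X(1)=rX(1/r)$, and $\sigma(Y)\le-\delta S_N/r$. Also $Y(1)-rY(1/r)=y(1)-r^Ny(r^{-N})$, where $\sigma(y(1))\le0$. Therefore

$$\sigma(X(t))\le-\frac{\delta S_N}{r}+\frac{KK_Ze_N}{r-1}<0\qquad\text{for large }N.$$

Fix such an $N$. For small $\kappa>0$, the arc

$$\xi(s)=\frac{X(r^{s-1})-\kappa X(1/r)}{N\ln r}$$

satisfies (8) with $a=(r-\kappa)/(1-\kappa)>r$. Thus $r<\Lambda$.

*The last assertion.* If (8) holds with $a>1$, then $\sigma(\xi(1)-\xi(0))\le(a-1)\sigma(\xi(0))<0$. By Aumann's theorem, $\xi(1)-\xi(0)$ is the integral of a selection of $F$. Conversely, if $\sigma(\int_0^1v)<0$, then for large $M$ the arc $\xi(s)=M\int_0^1v+\int_0^sv$ satisfies (8) with $a=1+1/M$. ∎

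## Appendix A. Proofs of the Lemmas

Let $\Theta$ be nondecreasing and positive on $(0,\epsilon]$, and let $\kappa\in(0,1]$. A *$\kappa$-partition* is a partition of $(0,\epsilon]$ into intervals $J=(a,a']$, accumulating only at $0$, with $a'-a\le\kappa\Theta(a)$. One is obtained by subdividing each $(2^{-i-1}\epsilon,2^{-i}\epsilon]$ finely enough.

**Proof of Lemma 5.1.** We may assume $\epsilon\le\epsilon'$. Write $\hat\Delta(t)=\Delta(t,\hat u(t))$ and $y(t)=\int_{E\cap[0,t]}\hat\Delta$. Fix a $\kappa$-partition with $2KK_Z\kappa\le\delta/4$.

Repeated halving by Lyapunov's theorem gives an increasing family of sets $E_\eta\subset E\cap(0,\epsilon]$, with $E_0=\emptyset$, such that on every interval $J$ of the partition

$$\int_{E_\eta\cap J}(\hat\Delta,1)\,dt=\eta\int_{E\cap J}(\hat\Delta,1)\,dt .$$

The halving defines $E_\eta$ for dyadic $\eta$, and increasing unions define the others. For $\eta<\eta'$, put $\rho=\eta'-\eta$ and $A=E_{\eta'}\setminus E_\eta$. Only the interval containing $t$ contributes an error, so

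$$|A\cap[0,t]|\le2\rho\,\Theta(t),\qquad\Big\|\int_{A\cap[0,t]}\hat\Delta-\rho\,y(t)\Big\|\le2K\kappa\rho\,\Theta(t).\tag{A.1}$$

Let $u^\eta=\hat u$ on $E_\eta$ and $u^\eta=\bar u$ elsewhere. For $x\in x_0+\delta'\mathbb B$ and small $t$, we have $\|f(t,x,u^\eta(t))\|\le\|\dot{\bar x}(t)\|+K+2K_f\delta'$. Hence, for small $\alpha$, the trajectories $x^\eta$ exist uniquely on $[0,\alpha]$ and stay in $x_0+\varrho_\alpha\mathbb B$, where $\varrho_\alpha\to0$ as $\alpha\to0$ independently of $\eta$.

The difference $\chi=x^{\eta'}-x^\eta$ satisfies

$$\|\dot\chi-\mathbf 1_A\hat\Delta\|\le K_f\|\chi\|+2K_f\varrho_\alpha\mathbf 1_A .$$

By (A.1) and Gronwall's inequality, for small $\alpha$,

$$\|\chi(t)\|\le2(K+2K_f\varrho_\alpha)e^{K_f\alpha}\rho\,\Theta(t)\le3K\rho\,\Theta(t).$$

It follows that

$$\|\chi(t)-\rho y(t)\|\le(2K\kappa+3KK_f\alpha+4K_f\varrho_\alpha)\,\rho\,\Theta(t).$$

Since $\sigma(y)\le-\delta\Theta$, we obtain $\sigma(\chi(t))\le-\delta\rho\,\Theta(t)/2$ for small $\alpha$. ∎

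**Proof of Lemma 5.2.** If $(t_i,x_i)\to(0,x_0)$ and $h(t_i,x_i)>0$, then $h(t_i,x_i)\to0$ by H6. So every cluster point of gradients at such points lies in $Z$. Hence there is a neighbourhood of $(0,x_0)$ in which, at points where $h>0$, all gradients $h_x$ lie in the compact convex set $Z+\frac{\delta}{6K}\mathbb B$. The same is then true of the Clarke generalized gradients. Every element $\zeta$ of this set satisfies $\zeta\cdot d\le0$ for all $d\in D$.

Take $\alpha$ so small that $[0,\alpha]\times(x_0+\varrho_\alpha\mathbb B)$ lies in this neighbourhood. Put $\chi=x^\eta(t)-\bar x(t)$, a nonnegative multiple of an element of $D$, and $\varphi(s)=h(t,\bar x(t)+s\chi)$. Then $\varphi(0)\le0$.

Suppose that $\varphi(1)>0$, and let $s_0$ be the last zero of $\varphi$ in $[0,1]$. Lebourg's mean value theorem [20, Thm. 2.3.7] gives $\varphi(1)=(1-s_0)\,\zeta\cdot\chi$, where $\zeta$ is a generalized gradient at an interior point of the segment corresponding to $[s_0,1]$. There $h>0$, so $\varphi(1)\le0$, a contradiction. ∎

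**Proof of Lemma 5.3.** By Lemma 5.1, the map $\eta\mapsto x^\eta(\alpha)$ is Lipschitz, and it is injective because $0\notin D$. It is therefore a homeomorphism onto the compact set $\Gamma_\alpha$, and points near $\bar x(\alpha)$ have $\eta<1$.

Let $\pi$ be a proximal normal at such a point. For some $M$ and all $\eta'>\eta$,

$$\pi\cdot(x^{\eta'}(\alpha)-x^\eta(\alpha))\le M\|x^{\eta'}(\alpha)-x^\eta(\alpha)\|^2 .$$

Dividing by $(\eta'-\eta)\Theta(\alpha)$ and letting $\eta'\downarrow\eta$ gives $\min_{d\in D}\pi\cdot d\le0$. This minimum is continuous in $\pi$, so the inequality extends to limiting normals. ∎

**Proof of Lemma 5.4.** Under $\mathbf{CQ_E}$, the integral of $\mathbf 1_{E\cap[0,\epsilon]}(\Delta(\cdot,\hat u),1)$, with $\epsilon\le\epsilon'$, is a variation with the stated properties.

Conversely, let $(y,\Theta)$ be such a variation, with $\epsilon\le\epsilon'$. Take a $\kappa$-partition with $K_Z(1+K)\kappa\le\delta/2$. On each of its intervals, Aumann's theorem gives a selection of $\{(0,0)\}\cup(V(t)\times\{1\})$ with the same integral as $(\dot y,\dot\Theta)$. Write the resulting selection on $(0,\epsilon]$ as $\mathbf 1_E(v,1)$. If $\Theta(t)=t$, then $E$ has full measure in $[0,\epsilon]$.

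By measurable selection, choose a control $\hat u$ with $\|\Delta(t,\hat u(t))-v(t)\|\le\kappa$ a.e. on $E$. For $t\in(a,a']$ we then have

$$\Theta(a)\le|E\cap[0,t]|\le2\Theta(a),\qquad\Big\|\int_{E\cap[0,t]}\Delta(\tau,\hat u)\,d\tau-y(a)\Big\|\le(1+K)\kappa\,\Theta(a).$$

Since $\sigma(y(a))\le-\delta\Theta(a)$, $\mathbf{CQ_E}$ holds with $\delta/4$ in place of $\delta$. ∎

**Proof of Lemma 5.5.** Let $\mathcal R(j,\epsilon)$ be the statement that every variation with $\sigma(y)+\Theta/j\le0$ on $[0,\epsilon]$ has $\Theta(\epsilon)=0$, and hence vanishes on $[0,\epsilon]$.

For each $j$, $\mathcal R(j,\epsilon)$ holds for all small $\epsilon$. Otherwise there are times $s_i\downarrow0$ and variations $(y_i,\Theta_i)$ satisfying the inequality on $[0,s_i]$, with $\Theta_i(s_i)>0$. Stop the $i$-th one at $s_i$ and form $\sum_{i\ge1}2^{-i}(y_i,\Theta_i)$. This variation satisfies the inequality on $[0,1]$ and has $\Theta>0$ on $(0,1]$. By Lemma 5.4, this contradicts the failure of $\mathbf{CQ_E}$.

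Choose $\epsilon_1\le\epsilon'$ with $\mathcal R(1,\epsilon_1)$. Suppose that $\epsilon_1>\dots>\epsilon_j$ have been chosen so that $\mathcal R(l,\epsilon_l)$ holds for each $l\le j$. For $i\le j$ and $0\le s<\epsilon_j$, let $\mathcal K_{ij}(s)$ be the compact set of variations satisfying

$$\sigma(y)+\Theta/j\le0\ \text{ on }[s,\epsilon_j],\qquad\sigma(y)+\Theta/l\le0\ \text{ on }[\epsilon_{l+1},\epsilon_l]\quad(i\le l<j).$$

An element of $\mathcal K_{ij}(0)$ vanishes on $[0,\epsilon_j]$ by $\mathcal R(j,\epsilon_j)$. Applying $\mathcal R(l,\epsilon_l)$ successively for $l=j-1,\dots,i$ shows that it vanishes on $[0,\epsilon_i]$.

As $s\downarrow0$, the sets $\mathcal K_{ij}(s)$ decrease to $\mathcal K_{ij}(0)$. By compactness we can therefore choose $0<\epsilon_{j+1}\le\epsilon_j/2$ such that $\mathcal R(j+1,\epsilon_{j+1})$ holds and

$$\Theta(\epsilon_i)\le1/j\quad\text{on }\mathcal K_{ij}(\epsilon_{j+1}),\qquad\text{for every }i\le j .$$

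Set $\beta(0)=0$, $\beta(\epsilon_{j+1})=1/j$ and $\beta=1$ on $[\epsilon_2,1]$, and interpolate linearly. Then $\beta\ge1/j$ on $[\epsilon_{j+1},\epsilon_j]$. A variation with $\sigma(y)+\beta\Theta\le0$ on $[0,\epsilon_i]$ thus belongs to $\mathcal K_{ij}(\epsilon_{j+1})$ for every $j\ge i$. Hence $\Theta(\epsilon_i)=0$. ∎

**Proof of Lemma 5.6.** Let $\varrho(t)=\max_{s\le t}\|\bar x(s)-x_0\|$. We show that $\omega(t)=M(t+\varrho(t))$ works for a large constant $M$.

(a) The difference $\chi=x-\bar x$ satisfies $\|\dot\chi-\dot y\|\le K_f\|\chi\|+2K_f\varrho(t)\theta$. Gronwall's inequality gives $\|\chi(t)\|\le M_1\Theta(t)$, with $M_1=(K+K_f\delta')e^{K_f}$. Hence

$$\|\chi(t)-y(t)\|\le\big(K_fM_1t+2K_f\varrho(t)\big)\Theta(t),$$

and the claim follows because $\sigma$ is $K_Z$-Lipschitz.

(b) We have $\|\psi(t)\|\le K_Z\mu\{[t,T]\}$, and this bound is nonincreasing in $t$. Gronwall's inequality, applied backward from $T$, gives $\|q_x(t)\|\le M_2\,\mu\{[t,T]\}$ with $M_2=K_Ze^{K_f}$. Consequently

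$$\|q_x(t)+\psi(t)\|\le K_fM_2\int_t^T\mu\{[s,T]\}\,ds\le K_fM_2\int_{[t,T]}s\,\mu(ds).$$

The increment $f(t,\bar x(t),u)-f(t,\bar x(t),\bar u(t))$ differs from $\Delta(t,u)$ by at most $2K_f\varrho(t)$. So the left side of the asserted inequality exceeds $\psi(t)\cdot\Delta(t,u)$ by at most

$$KK_fM_2\int_{[t,T]}s\,\mu(ds)+2K_fM_2\,\varrho(t)\,\mu\{[t,T]\}.$$

Since $\varrho$ is nondecreasing, this is at most $\int_{[t,T]}\omega\,d\mu$ for large $M$. ∎
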